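# A Closed-Form Capacity Bound for Single-Server Popularity-Aware PIR with Side Information, and When It Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Popularity-Aware Private Information Retrieval with Side Information (PA-PIR-SI). A user who holds $M$ of the $K$ messages on a server wants one more, drawn according to a known popularity profile, and must hide which one. The known bounds on the capacity $C$, due to Gomez-Leos and Heidarzadeh, can differ by a factor approaching $M+1$. Rank the messages by popularity, and let $\Phi$ be the sum, over all demands $w$, of the probability given $w$ that all the side information ranks ahead of $w$. We prove that $\Phi\le 1/C\le\Phi+M+4$ for all $K$, $M$ and all profiles. We then determine the capacity exactly when $K\ge200(M+1)^4$, no message is too popular, and, in case $M+1$ divides $K$, the profile meets an explicit dispersion condition. We also show that, for any fixed $M$ and any fixed non-increasing sequence of popularities, $C=1/\Phi$ for all sufficiently large $K$ divisible by $M+1$. For $M=1$, we find the capacity for every $K$ and every profile. Our schemes download only sums of messages and work over any finite field.

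## I. Introduction

Private Information Retrieval (PIR) lets a user fetch one of $K$ messages while hiding its identity from the servers that store them. With one server, perfect privacy costs a download of all $K$ messages [1]. Replication lowers this cost [2], and so does side information. Kadhe *et al.* [3] introduced PIR with side information (PIR-SI), in which the user holds $M$ messages whose identities the server does not know. For equally popular messages, they showed that the single-server capacity is $\lceil K/(M+1)\rceil^{-1}$. Later work considers coded side information [4], [5], multiple servers [6], and controlled leakage [7]. Unequal popularity without side information is treated in [8].

Gomez-Leos and Heidarzadeh [9] combined side information with unequal popularity in the PA-PIR-SI problem. They bounded the capacity above by $(M+1)/K$. When $M+1$ divides $K$ and $K>(M+1)^2$, they bounded it below using Randomized Code Selection (RCS), which chooses at random between the Partition-and-Code and MDS Code schemes of [3]. The converse of [3] also applies to all profiles, and we know of no stronger published bounds. Neither converse depends on the profile, and for skewed profiles the RCS rate approaches $1/(K-M)$.

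In this work, we prove a converse that depends on the profile through one explicit sum $\Phi$. We match it in three ways.

- For all $K$, $M$ and all profiles, our *Common-Core* scheme downloads at most $\Phi+M+4$ messages on average.
- For large $K$, under explicit conditions on the profile, our *Weighted Partition* scheme attains the capacity, which is $1/\max\{\Phi,\lceil K/(M+1)\rceil\}$. The conditions almost surely hold for all large $K$ under each of the three random models simulated in [9].
- For $M=1$, one additional converse term gives the capacity in all cases.

We use several existing ideas. The converse starts from the acyclic-subgraph bound of index coding [10], which was applied to PIR-SI in [3]. Both schemes build on Partition-and-Code [3]. Designing a query from conditional distributions so that it is independent of a protected variable is also the approach of ON-OFF privacy [11]. The exact results use the Hajnal–Szemerédi theorem [12], [13] and Edmonds' matching polytope theorem [14]. One step in the proof of Lemma 7 is a real-valued analogue of direct sum testing [15].

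## II. Problem Setup

Random variables are written in bold. We write $[i]=\{1,\dots,i\}$, $T+u=T\cup\{u\}$ and $T-u=T\setminus\{u\}$. Throughout, $1\le M<K$ and
$$r=M+1,\qquad b=\binom{K-1}{M}.$$

The model is that of [9]. A server stores independent messages $\mathbf X_1,\dots,\mathbf X_K$, each uniform on $\mathbb F_q^n$ with entropy $B=n\log_2q$. The popularity profile $\lambda_1\ge\dots\ge\lambda_K>0$ is public. For $T\subsetneq[K]$, define
$$p_i=\frac{\lambda_i}{\lambda_1+\dots+\lambda_K},\qquad p_T=\sum_{i\in T}p_i,\qquad g(T)=\frac1{1-p_T},\qquad\kappa=g([M]).$$
Thus $1\le g(S)\le\kappa$ whenever $|S|\le M$. The number $\kappa$ is large only if the top $M$ messages carry almost all the popularity.

The side information index set $\mathbf S$ is a uniform $M$-subset of $[K]$. Given $\mathbf S=S$, the demand index $\mathbf W$ equals $w\notin S$ with probability $p_wg(S)$. By Bayes' rule, for every $M$-set $S\not\ni w$,
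$$\mu_w(S):=\mathbb P(\mathbf S=S\mid\mathbf W=w)=\frac{g(S)}{Z_w},\qquad Z_w=\sum_{|S'|=M,\ w\notin S'}g(S').\tag{1}$$

The user sends a discrete query $\mathbf Q$, generated from $(\mathbf W,\mathbf S)$ independently of the messages. The answer $\mathbf A$ is a function of $\mathbf Q$ and the messages. A protocol must meet two conditions.

1. *Decodability:* for every realization $(w,S)$, the message $X_w$ is determined by the query, the answer and $X_S$.
2. *Privacy:* $\mathbf Q$ is independent of $\mathbf W$.

The *download* of a protocol is $H(\mathbf A\mid\mathbf Q)/B$, its *rate* is the reciprocal, and the *capacity* $C$ is the supremum of the rates. In [9] the answer entropy is written without conditioning on the query. That convention gives the same results as $n\to\infty$: it cannot decrease the download, and for our schemes it exceeds the expected answer length by at most $\log_2K$ bits.

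Our results are stated in terms of
$$\Phi=\sum_{w=1}^K\mathbb P\big(\mathbf S\subseteq[w-1]\ \big|\ \mathbf W=w\big)=\sum_{|T|=r}\mu_{\max T}(T-\max T).\tag{2}$$
In this notation, the bounds of [9, Theorem 1 and its proof] are $R_{\rm LB}\le C\le R_{\rm UB}$, where
$$\frac1{R_{\rm UB}}=\frac Kr,\qquad\frac1{R_{\rm LB}}=K-M-\Big(K-M-\frac Kr\Big)\,b\,\min_{w,S}\mu_w(S).\tag{3}$$

## III. A Motivating Example

Let $K=6$, $M=1$ and $\lambda=(2,2,2,1,1,1)$. Call messages 1, 2, 3 popular and the others unpopular. By (1), the values $\mu_w(\{s\})$ are as follows.

| | $s$ popular | $s$ unpopular |
|---|---|---|
| $w$ popular | $8/37$ | $7/37$ |
| $w$ unpopular | $8/38$ | $7/38$ |

The bounds (3) place $1/C$ between $3$ and $60/19\approx3.158$.

Imagine reading the messages in the order $1,\dots,6$. Each message that can be decoded from the answer and an earlier message accounts for $B$ new bits of the answer. By privacy, message $w$ has this property with probability at least $\mathbb P(\mathbf S\subseteq[w-1]\mid\mathbf W=w)$. The download is therefore at least
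$$\Phi=\tfrac8{37}+\tfrac{16}{37}+\tfrac{24}{38}+\tfrac{31}{38}+1=3+\tfrac{135}{1406}\approx3.096.$$

*Proposed Scheme:* We first fix the distribution of the query that the server sees. A query lists disjoint pairs to be summed, and is uniform within one of three types:

- with probability $13/37$, three mixed pairs;
- with probability $21/38$, a popular pair, a mixed pair and an unpopular pair;
- with probability $135/1406$, a popular pair and a mixed pair, with the other two messages sent uncoded.

A given popular, mixed or unpopular pair appears with probability $8/37$, $7/37$ or $7/38$, respectively. These values agree with the table, except when $w$ is unpopular and $s$ is popular. There the shortfall is $30/1406$ for each of three values of $s$, and the total $90/1406$ is exactly the probability that $w$ is sent uncoded.

Let $\mathbf S_w$ consist of the partner of $w$, or of a uniform popular index if $w$ is uncoded. Then $\mathbf S_w\sim\mu_w$. A user with $(w,S)$ draws the query conditionally on $\mathbf S_w=S$. Averaged over $S$, the query has the above distribution for every $w$. The scheme is thus private, and its download is exactly $\Phi$.

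## IV. Main Results

**Theorem 1.** *For all $K>M\ge1$ and every popularity profile,*
$$\max\Big\{\Phi,\Big\lceil\frac Kr\Big\rceil\Big\}\ \le\ \frac1C\ \le\ \Phi+4+\min\Big\{M,\frac{\kappa^2M}{K-M}\Big\}.$$

**Theorem 2.** *(a) Let $K_0=(10\kappa r)^5$. If $K\ge K_0$, then*
$$\frac1C\le\max\Big\{\Phi,\Big\lceil\frac Kr\Big\rceil+\frac{K_0}K\Big\}.$$
*In particular, $C=1/\Phi$ if also $\Phi\ge\lceil K/r\rceil+K_0/K$.*

*(b) Let $K\ge200r^4$ and $p_1\le1/(50r^2)$. If $r$ divides $K$, assume also that*
$$\sum_{i<j}(\lambda_i-\lambda_j)\ \ge\ 64r^3\sum_i(\lambda_i-\lambda_K).\tag{4}$$
*Then*
$$\frac1C=\max\Big\{\Phi,\Big\lceil\frac Kr\Big\rceil\Big\}.\tag{5}$$

**Corollary 1.** *Fix $M$.*

*(i) Let the profile be the first $K$ terms of a fixed sequence $\lambda_1\ge\lambda_2\ge\dots>0$. Then $C=1/\Phi$ for all sufficiently large $K$ divisible by $M+1$. If $\sum_i\lambda_i=\infty$, then (5) holds for all sufficiently large $K$.*

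*(ii) Let the profile be the first $K$ terms, sorted, of a positive i.i.d. sequence with finite mean. Then almost surely (5) holds for all sufficiently large $K$.*

**Theorem 3.** *Let $M=1$ and $\psi=\sum_{w<K}\mu_w(\{K\})$. For all $K\ge2$ and every popularity profile,*
$$\frac1C=\max\Big\{\Phi,\ \Big\lceil\frac K2\Big\rceil,\ \Big\lfloor\frac K2\Big\rfloor+1-\psi\Big\}.\tag{6}$$

The converse formalizes the ordering argument of Section III. To meet it, we request the sum over each $r$-set $T$ just as often as the least popular member of $T$ needs it. The main difficulty is to combine these sums into queries that serve every demand exactly once.

**Remark 1.** We always have $\Phi\ge K/r$. For $w>M$, take a uniform $M$-subset of $[K]-w$ and replace its elements above $w$ by random unused elements of $[w-1]$. The result is a uniform $M$-subset of $[w-1]$, and $g$ has not decreased. So the $w$-th term of $\Phi$ is at least $\binom{w-1}M/b$, and these numbers sum to $K/r$. If $K\ge M+2$ and $\lambda_1>\lambda_K$, the inequality for $w=K-1$ is strict. Hence, for $K\ge M+2$, no non-uniform profile attains $R_{\rm UB}$.

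**Remark 2.** By Remark 1, the two bounds of Theorem 1 are within a factor $1+(M+4)r/K$ of each other, uniformly over all profiles. Section VIII shows that the bounds (3) can miss the capacity by factors approaching $M$ and $M+1$.

**Remark 3.** Condition (4) cannot simply be dropped. Take $M=1$, even $K\ge4$ and $\lambda_1=\dots=\lambda_{K-1}>\lambda_K$. Then $\psi<1$ and $\Phi=K/2+(1-\psi)/2$, so (6) exceeds (5). For $M\ge2$, we do not determine the exact capacity outside the cases of Theorem 2. The constants in that theorem are large and not optimized, and we do not claim that its query distribution can be sampled efficiently.

## V. Proof of Theorem 1

All lemmas are proved in the Appendix.

### A. Converse Proof

Fix a protocol and a query $Q$ of positive probability. Call $S$ *feasible for $w$* if $\mathbb P(\mathbf Q=Q\mid\mathbf W=w,\mathbf S=S)>0$. By privacy, every $w$ has a feasible set.

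**Lemma 1.** *Let $w_1,\dots,w_\ell$ be distinct, let $S_i$ be feasible for $w_i$, and suppose $w_j\notin S_i$ for all $i<j$. Then $H(\mathbf A\mid\mathbf Q=Q)\ge\ell B$.*

As in [3], we may keep choosing an index outside all previous sets $S_i+w_i$. This gives a sequence with $\ell\ge\lceil K/r\rceil$, so $1/C\ge\lceil K/r\rceil$.

Next, say that $Q$ *marks* $w$ if some subset of $[w-1]$ is feasible for $w$. The marked indices, in increasing order, satisfy Lemma 1. Therefore
$$\frac{H(\mathbf A\mid\mathbf Q)}B\ \ge\ \sum_w\mathbb P(\mathbf Q\text{ marks }w)\ \overset{(a)}=\ \sum_w\mathbb P(\mathbf Q\text{ marks }w\mid\mathbf W=w)\ \overset{(b)}\ge\ \Phi,$$
where (a) is privacy, and (b) holds because the true side information is almost surely feasible for the true demand.

### B. Achievability Scheme

A *plan* is a random tuple $(\mathbf Q,\mathbf S_1,\dots,\mathbf S_K)$, with $\mathbf Q$ a family of at most $K$ subsets of $[K]$, such that for every $w$:

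- (P1) some member of $\mathbf Q$ contains $w$ and is contained in $\mathbf S_w+w$;
- (P2) $\mathbf S_w$ has distribution $\mu_w$.

**Lemma 2.** *Every plan yields a PA-PIR-SI protocol, over any finite field, with download at most $\mathbb E|\mathbf Q|$.*

For $R\subsetneq[K]$, let $h(R)$ be the sum of $p_{i_1}\cdots p_{i_k}$ over all finite sequences whose set of entries is exactly $R$. In particular, $h(\emptyset)=1$. Expanding the geometric series gives
$$g(T)=\sum_{k\ge0}p_T^k=\sum_{R\subseteq T}h(R)\qquad(T\subsetneq[K]).\tag{7}$$
Let $b_j=\binom{K-1-j}{M-j}\ge1$ and $Z=\sum_{|R|\le M}h(R)b_{|R|}$.

**Common-Core Scheme:** The plan is generated in three steps.

*Step 1:* Draw a *core* $\mathbf R$ with $\mathbb P(\mathbf R=R)=h(R)b_{|R|}/Z$ for $|R|\le M$. Let $\mathbf j=|\mathbf R|$.

*Step 2:* Order the indices outside $\mathbf R$ uniformly at random. Cover them by $\lceil(K-\mathbf j)/(r-\mathbf j)\rceil$ consecutive segments of length $r-\mathbf j$, letting the last one wrap around if necessary. For each segment $I$, put $\mathbf R\cup I$ in $\mathbf Q$. For $w\notin\mathbf R$, set $\mathbf S_w=(\mathbf R\cup I)-w$, where $I$ is the first segment containing $w$.

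*Step 3:* For each $w\in\mathbf R$, put $\{w\}$ in $\mathbf Q$ and draw $\mathbf S_w$ independently from $\mu_w$.

### C. Proof of Decodability and Privacy

By Lemma 2, it suffices to check that this is a plan. Property (P1) holds by construction.

For $w\notin R$, exactly $b_{|R|}$ sets of size $M$ contain $R$ and avoid $w$. By symmetry, $\mathbf S_w$ is uniform on these sets given $\mathbf R=R$. By (7), $\mathbb P(w\notin\mathbf R,\ \mathbf S_w=S)=g(S)/Z$. Summing over $S$ gives $\mathbb P(w\notin\mathbf R)=Z_w/Z$, so in particular $Z_w\le Z$. Hence
$$\mathbb P(\mathbf S_w=S)=\frac{g(S)}Z+\Big(1-\frac{Z_w}Z\Big)\frac{g(S)}{Z_w}=\mu_w(S),$$
which is (P2).

### D. Proof of Achievable Rate

**Lemma 3.** *The size of the core satisfies*
$$\mathbb E\,\frac{K-\mathbf j}{r-\mathbf j}\le\Phi+3,\qquad\mathbb E\,\mathbf j\le\min\Big\{M,\frac{\kappa^2M}{K-M}\Big\}.$$

Since $|\mathbf Q|\le(K-\mathbf j)/(r-\mathbf j)+1+\mathbf j$, Theorem 1 follows. ∎

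## VI. Proof of Theorem 2

The converse is contained in Theorem 1, so only achievability remains.

### A. Preliminary Estimates

In part (b), $p_{[M]}\le M/(50r^2)\le1/200$, so $\kappa\le200/199$. In both parts, therefore,
$$K\ge160\kappa^2r^4.\tag{8}$$
Define
$$\varepsilon=\frac{\kappa M}{K-1},\qquad e=\frac{\sum_i(p_i-p_K)}{K-1},\qquad G=\frac{\sum_{i<j}(p_i-p_j)}{K-1},\qquad a=r\Big\lceil\frac Kr\Big\rceil-K.$$
Note that $\varepsilon\le\kappa r/K$, $e\le1/(K-1)$ and $0\le a\le M$. In this section, $T$ always denotes an $r$-set. For $u\in T$, put
$$\nu(T)=\mu_{\max T}(T-\max T),\qquad\delta(T,u)=\nu(T)-\mu_u(T-u).$$

**Lemma 4.** *Assume (8). For all $u\in T$,*
$$1-\varepsilon\le b\,\mu_u(T-u)\le\min\{\kappa,\ 1+\kappa p_{T-u}\}.\tag{9}$$
*For all $u<v$ in $T$,*
$$\tfrac13(p_u-p_v)\le b\big(\mu_v(T-v)-\mu_u(T-u)\big)\le\kappa^2(p_u-p_v).\tag{10}$$
*Moreover,*
$$r\Phi-K=\sum_T\sum_{u\in T}\delta(T,u)\ge G/3.\tag{11}$$

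### B. Achievability Scheme

A *piece* is a pair $(T,U)$ with $\emptyset\ne U\subseteq T$. It represents a request for $\sum_{i\in T}X_i$ that *serves* the demands in $U$. Its *deficiency* is $r-|U|$. Pieces are *disjoint* if they serve disjoint sets. Given weights on pieces, the *load* of an index is the total weight of the pieces that serve it.

We use three kinds of pieces, called regular, unit and exceptional. Pieces of different kinds count as different even if their pairs $(T,U)$ coincide.

**Weighted Partition Scheme:** The scheme has a parameter $\tau\in[0,r]$, which is chosen in Section VI-D.

*Step 1 (weights):* Let $\theta=1/(40\kappa^2r)$. Call $T=\{t_1<\dots<t_r\}$ *light* if $p_{T-t_1}\le\theta$, and *heavy* otherwise.

- If $T$ is light, give the *unit* piece $(T,T-u)$ weight $\delta(T,u)$ for each $u\in T$. Give the *regular* piece $(T,T)$ weight $\nu(T)-\sum_u\delta(T,u)$.
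- If $T$ is heavy, put $c_0=(1-\varepsilon)/b$ and $c_i=\mu_{t_i}(T-t_i)$ for $i\in[r]$. Give the regular piece $(T,T)$ weight $c_0$. Give the *exceptional* piece $(T,\{t_i,\dots,t_r\})$ weight $c_i-c_{i-1}$ for each $i\in[r]$.

*Step 2 (padding):* For every $T$, add $\tau/(Kb)$ to the weight of each of the $r$ unit pieces $(T,T-u)$. Subtract $\tau M/(Kb)$ from the weight of the regular piece, and call its resulting weight $y(T)$.

We record some properties of these weights before continuing. The unit and exceptional weights are nonnegative by Lemma 4. After Step 1, the pieces on $T$ have total weight $\nu(T)$, and
$$\text{the pieces on $T$ that serve $w\in T$ have total weight }\mu_w(T-w).\tag{12}$$
Step 2 preserves (12). Since $r\binom Kr=Kb$, it adds $\tau$ to the total unit weight and raises the total weight of all pieces from $\Phi$ to $\Phi+\tau/r$.

For light $T$, the regular weight in Step 1 equals $\mu_{t_1}(T-t_1)-\sum_{u\ne t_1}\delta(T,u)$. By (9) and (10), every $T$, light or heavy, satisfies
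$$1-\varepsilon-\kappa^2\theta-r^2/K\le b\,y(T)\le1+\kappa\theta.$$
With (8), this gives
$$|b\,y(T)-1|\le\frac1{20r}.\tag{13}$$

Let $\beta$ be the total exceptional weight. Each heavy set contributes at most $\kappa/b$ to it. Each pair of indices lies in $bM/(K-1)$ sets $T$, so
$$\sum_Tp_{T-t_1}^2\le\sum_T\sum_{u\in T}p_u\,p_{T-u}\le\frac{bM}{K-1}.$$
There are thus at most $bM/((K-1)\theta^2)$ heavy sets, and
$$\beta\le\varepsilon/\theta^2\le1600\kappa^5r^3/K.\tag{14}$$

Let $m=m_0+\tau$ be the total unit weight, where $m_0$ comes from Step 1. Let $\Delta$ be the largest load due to unit pieces. By (10), $\delta(T,u)\le\kappa^2(p_u-p_K)/b$, and hence
$$m_0\le\kappa^2,\qquad\Delta\le\kappa^2Me+\tau M/K.\tag{15}$$
For heavy $T$, we have $\sum_u\delta(T,u)\le M(c_r-c_0)$. So (11) gives
$$m_0\le r\Phi-K\le m_0+M\beta.\tag{16}$$

The remaining steps require the following conditions, which are verified in Section VI-D:
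$$\beta\le\frac1{40r^2},\qquad m\ge a+8r\beta,\qquad m\ge20\kappa^4r^3e.\tag{17}$$

*Step 3 (non-regular pieces):* Draw the family of Lemma 6 below, whose proof uses Lemma 5.

**Lemma 5.** *Suppose nonnegative weights on pieces have integer total $k$, and all loads are at most $1/r$. Then there is a random family of exactly $k$ disjoint pieces that contains each piece with probability equal to its weight.*

**Lemma 6.** *Under (8) and (17), there is a random family of disjoint unit and exceptional pieces that contains each such piece with probability equal to its weight. The set $\mathbf V$ of indices it serves satisfies*
$$r\mid K-|\mathbf V|,\qquad|\mathbf V|\le\frac K{40r^2},\qquad\mathbb P(v\in\mathbf V)\le\frac1{20r^2}\quad\text{for all }v.\tag{18}$$

*Step 4 (regular pieces):* By (12), every index has total load 1. Therefore
$$\sum_{T\ni v}y(T)=\mathbb P(v\notin\mathbf V)\quad\text{for all }v.\tag{19}$$

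**Lemma 7.** *Let $K\ge160r^4$. Suppose a random set $\mathbf V$ and a function $y$ on $r$-sets satisfy (13), (18) and (19). Then one can choose, given $\mathbf V$, a random partition $\mathbf\Pi$ of $[K]\setminus\mathbf V$ into $r$-sets so that $\mathbb P(T\in\mathbf\Pi)=y(T)$ for every $T$.*

Add the regular pieces $(T,T)$, $T\in\mathbf\Pi$, to the family from Step 3. Let $\mathbf Q$ consist of the sets $T$ of all chosen pieces.

### C. Proof of Decodability and Privacy

Each $w$ is served by exactly one chosen piece $(T,U)$, and we set $\mathbf S_w=T-w$. Then (P1) holds. Every piece is chosen with probability equal to its weight, so (12) gives (P2). Whenever (17) holds, Lemma 2 therefore gives a protocol, and
$$1/C\le\Phi+\tau/r.\tag{20}$$

### D. Proof of Achievable Rate

*Part (a).* Put $\gamma=8r\varepsilon/\theta^2=12800\kappa^4r^3\varepsilon$. Then $\gamma\le K_0/K\le1$, so we may choose
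$$\tau=\max\{0,\ a+\gamma-m_0\}\le r.$$
The first condition in (17) follows from (14) and $K\ge K_0$. The other two follow from $m\ge a+\gamma$, since $\gamma\ge8r\beta$ and $\varepsilon\ge e$.

If $\tau=0$, then (20) gives $1/C\le\Phi$. Otherwise, by (16),
$$\Phi+\frac\tau r\le\frac{K+a+\gamma+M\beta}r\le\Big\lceil\frac Kr\Big\rceil+\gamma\le\Big\lceil\frac Kr\Big\rceil+\frac{K_0}K.$$

*Part (b).* Here $p_{T-t_1}\le1/(50r)\le\theta$ for every $T$. So there are no heavy sets, $\beta=0$, and $m_0=r\Phi-K$. Choose $\tau=\max\{0,a-m_0\}$. Only the last condition in (17) needs checking.

- If $r\nmid K$, then $m\ge a\ge1\ge20\kappa^4r^3/(K-1)\ge20\kappa^4r^3e$.
- If $r\mid K$, then (4) says that $G\ge64r^3e$. By (11) and $60\kappa^4\le64$, we get $m\ge G/3\ge20\kappa^4r^3e$.

Finally, $\Phi+\tau/r=\max\{\Phi,(K+a)/r\}$, which proves (5). ∎

### E. Proof of Corollary 1

(i) Suppose $\sum_i\lambda_i<\infty$. Then $\kappa$ stays bounded as $K$ grows, and $G\ge(Kp_1-1)/(K-1)$ is eventually bounded away from zero. By (11), $\Phi\ge K/r+K_0/K$ for large $K$. Theorem 2(a) then gives $C=1/\Phi$ when $r\mid K$.

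Suppose instead that $\sum_i\lambda_i=\infty$, so that $p_1\to0$. A constant sequence satisfies (4). For any other sequence, the left side of (4) is at least $\sum_j(\lambda_1-\lambda_j)$, which grows linearly in $K$. The right side is $o(K)$, because $\lambda_K$ and the average of $\lambda_1,\dots,\lambda_K$ have the same limit. So Theorem 2(b) applies for large $K$. When $r\mid K$, the maximum in (5) is $\Phi$ by Remark 1.

(ii) A finite mean implies that the largest sample is $o(K)$ almost surely, so $p_1\to0$. If the distribution is not a point mass, the strong law of large numbers shows that the left side of (4) grows quadratically, while the right side is $O(K)$. For a point mass, both sides vanish. Theorem 2(b) applies in either case. ∎

## VII. Proof of Theorem 3

### A. Converse Proof

Theorem 1 gives the first two terms of (6). For odd $K$, the third term is at most the second, so let $K$ be even.

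Call a query *bad for $w$* if $\{K\}$ is the only set feasible for $w$. By privacy, for $w<K$,
$$\mathbb P(\mathbf Q\text{ is bad for }w)=\mathbb P(\mathbf Q\text{ is bad for }w\mid\mathbf W=w)\le\mu_w(\{K\}).$$
So with probability at least $1-\psi$, every $w<K$ has a feasible set inside $[K-1]$.

For such a query, run the greedy choice of Section V-A inside $[K-1]$. It produces at least $K/2$ indices, and we may append $K$. By Lemma 1, the query costs at least $K/2+1$ messages. Every other query costs at least $K/2$. Hence $1/C\ge K/2+1-\psi$.

### B. Achievability Scheme

**Lemma 8.** *Let $M=1$, and let $D$ be the right side of (6). There is a random matching on $[K]$, of expected size $K-D$, that contains each pair $\{w,s\}$ with probability $y_{ws}\le\min\{\mu_w(\{s\}),\mu_s(\{w\})\}$.*

Let $\mathbf Q$ consist of the matched pairs and the unmatched singletons. If $w$ is matched to $s$, set $\mathbf S_w=\{s\}$. If $w$ is unmatched, choose $\mathbf S_w=\{s\}$ with probability proportional to $\mu_w(\{s\})-y_{ws}$. These differences sum to the probability that $w$ is unmatched, so $\mathbf S_w\sim\mu_w$. This is a plan with $\mathbb E|\mathbf Q|=D$, and Lemma 2 completes the proof. ∎

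## VIII. Comparisons

The table compares the exact download from Theorem 3 with the bounds (3), for $K=6$ and $M=1$.

| Profile | $1/R_{\rm UB}$ | $\Phi$ | $1/C$ | $1/R_{\rm LB}$ |
|---|---|---|---|---|
| $(2,1,1,1,1,1)$ | $3$ | $40/13$ | $40/13$ | $40/13$ |
| $(2,2,2,1,1,1)$ | $3$ | $4353/1406$ | $4353/1406$ | $60/19$ |
| $(2,2,2,2,2,1)$ | $3$ | $149/49$ | $151/49$ | $155/49$ |

The first row is the motivating example of [9], so the rate $13/40$ obtained there is optimal. In the other rows, neither earlier bound is tight.

Skewed profiles give larger differences. Fix $1\le j\le M$. Give $j$ messages popularity $t$ and the rest popularity 1, and let $t\to\infty$. For $w>j$, the distribution $\mu_w$ becomes uniform on the sets that contain $[j]$ and avoid $w$. Hence
$$\Phi\to\frac{K-j}{r-j},\qquad\frac1{R_{\rm LB}}\to K-M.$$
Now let $K\to\infty$ through multiples of $r$, with $M$ fixed. By Theorem 1, $C/R_{\rm LB}\to M$ when $j=1$, and $R_{\rm UB}/C\to M+1$ when $j=M$.

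## Appendix

### A. Proof of Lemma 1

Let $\mathbf Y$ be the messages with indices outside $\{w_1,\dots,w_\ell\}$. The set $S_i$ contains no $w_j$ with $j\ge i$. Given $\mathbf Q=Q$, decodability therefore lets us recover $\mathbf X_{w_1},\dots,\mathbf X_{w_\ell}$ in turn from $(\mathbf A,\mathbf Y)$. Thus
$$H(\mathbf A\mid\mathbf Q=Q)\ge H(\mathbf A\mid\mathbf Y,\mathbf Q=Q)\ge H(\mathbf X_{w_1},\dots,\mathbf X_{w_\ell}\mid\mathbf Y,\mathbf Q=Q)=\ell B.$$

### B. Proof of Lemma 2

A user with $(w,S)$ draws the query from the distribution of $\mathbf Q$ conditioned on $\mathbf S_w=S$. The server returns $\sum_{i\in T}X_i$ for each member $T$ of the query. By (P1), the user obtains $X_w$ by subtracting known messages from one of these sums.

By (P2), the probability of sending $Q$ given $\mathbf W=w$ is
$$\sum_S\mu_w(S)\,\mathbb P(\mathbf Q=Q\mid\mathbf S_w=S)=\mathbb P(\mathbf Q=Q).$$
This does not depend on $w$, so the protocol is private. It also shows that the expected number of sums is $\mathbb E|\mathbf Q|$.

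### C. Proof of Lemma 3

The number $b_j\frac{K-j}{r-j}=\binom{K-j}{r-j}$ counts the $r$-sets containing a given $j$-set. Hence
$$Z\,\mathbb E\frac{K-\mathbf j}{r-\mathbf j}=\sum_{|T|=r}\ \sum_{R\subsetneq T}h(R).$$
The term $T=[r]$ is at most $Z$. Any other term is at most $g(T)$, by (7).

For $T\ne[r]$, put $t=\max T$ and $S=T-t$. Some index below $t$ lies outside $T$. So $p_t\le1-p_T$, which gives $g(T)\le2g(S)$. Therefore
$$g(T)=g(S)+p_t\,g(S)g(T)\le g(S)+2p_t\,g(S)^2.$$
Since $Z_t\le Z$, the first terms sum to at most $Z\Phi$. Every $S$ that occurs avoids $K$, and $\sum_{t\notin S}p_tg(S)=1$. So the second terms sum to at most $2Z_K\le2Z$. This proves the first claim.

Clearly $\mathbf j\le M$. Using $b_j\le\binom{K-j}{M-j}$ and (7),
$$Z\,\mathbb E\mathbf j\le\sum_{|S|=M}\sum_{w\in S}\big(g(S)-g(S-w)\big)=\sum_{|S|=M}\sum_{w\in S}p_w\,g(S)g(S-w)\le\kappa^2\binom{K-1}{M-1}.$$
Dividing by $Z\ge b_0=b$ proves the second claim.

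### D. Proof of Lemma 4

For $|S|=M$, we have $1\le g(S)=1+p_Sg(S)\le1+\kappa p_S$. Summing over $S\not\ni w$ gives $b\le Z_w\le(1+\varepsilon)b$, and (9) follows.

Let $u<v$, and put $Y=\sum_Rg(R+u)g(R+v)$, where $R$ ranges over the $(M-1)$-sets avoiding $u$ and $v$. Then $Y\le\kappa^2bM/(K-1)=\kappa\varepsilon b$. We also have
$$Z_v-Z_u=(p_u-p_v)Y,\qquad g(T-v)-g(T-u)=(p_u-p_v)\,g(T-u)g(T-v).$$
Combining these identities gives
$$\mu_v(T-v)-\mu_u(T-u)=(p_u-p_v)\,\frac{g(T-u)}{Z_v}\Big(g(T-v)-\frac Y{Z_u}\Big).$$
By (8), $\kappa\varepsilon\le1/2$. So the last factor lies in $[1/2,\kappa]$, and the middle factor lies in $[2/(3b),\kappa/b]$. This proves (10).

The identity in (11) follows from $\sum_T\nu(T)=\Phi$ and $\sum_{T\ni u}\mu_u(T-u)=1$. For the inequality, (10) gives
$$\sum_{u\in T}\delta(T,u)\ge\frac1{3b}\sum_{u\in T}(p_u-p_{\max T})\ge\frac1{3bM}\sum_{u<v\text{ in }T}(p_u-p_v).$$
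Sum over $T$, recalling that each pair lies in $bM/(K-1)$ sets.

### E. Proof of Lemma 5

The Hajnal–Szemerédi theorem [12], [13] states that a graph of maximum degree less than $N$ has a proper $N$-coloring whose color classes differ in size by at most one.

The admissible weight functions form a polytope with rational vertices, and the conclusion is preserved under mixtures. We may therefore assume that the weights are multiples of $1/N$ for some integer $N$.

Replace each piece of weight $x$ by $Nx$ copies, and join two copies if they serve a common index. Each index is served by at most $N/r$ copies, so every degree is less than $N$. There are $Nk$ copies in all, so the theorem splits them into $N$ independent sets of size $k$. Copies of one piece are adjacent and lie in different sets. A uniformly chosen set is the required family.

### F. Proof of Lemma 6

If $m=0$, then $a=\beta=0$ by (17), and the empty family works. Let $m>0$, let $z$ be the weight function on unit pieces, and put $\rho=1/(10\kappa^2r^2)$. By (15), (17), (8) and $\tau\le m$,
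$$\frac\Delta m\le\frac{\kappa^2Me}m+\frac MK\le\frac\rho2+\frac\rho2.$$
So the probability distribution $z/m$ has loads at most $\rho$.

Choose at most one exceptional piece, each with probability equal to its weight. With probability $1-\beta$, none is chosen.

*Case (i): a piece $P$ of deficiency $d$ is chosen.* Let $z_P$ be $z/m$ conditioned on being disjoint from $P$. This event has probability at least $1-r\rho\ge1/2$, so $z_P\le2z/m$. Put $k_P=a+r-d$, which lies in $[2r-1]$. The weights $k_Pz_P$ have loads at most $4r\rho\le1/r$. Add to $P$ the $k_P$ unit pieces that Lemma 5 provides for these weights.

Let $z'$ be $z$ minus the unconditional probabilities with which unit pieces are chosen in case (i). Those probabilities are at most $4r\beta z/m$ pointwise, and their total is at most $2r\beta$. By (17), $z'\ge0$, and its total $|z'|$ is at least $\max\{a,m/2\}$.

*Case (ii): no exceptional piece is chosen.* Put $m'=|z'|/(1-\beta)$, so that $a\le m'\le2m$. Draw $\mathbf k\in\{a,a+r,a+2r,\dots\}$ with mean $m'$, supported on at most two consecutive values. By (15),
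$$\mathbf k\le2m+r\le2\kappa^2+3r\le4\kappa^2r.$$
The weights $\mathbf kz'/|z'|$ thus have loads at most $2\rho\mathbf k\le1/r$. Apply Lemma 5 to them. This case chooses unit pieces with unconditional probabilities exactly $z'$, so all pieces have the required probabilities.

In both cases the total deficiency is congruent to $a$ modulo $r$. Hence $|\mathbf V|\equiv-a\equiv K\pmod r$. There are at most $4\kappa^2r$ pieces, so $|\mathbf V|\le4\kappa^2r^2\le K/(40r^2)$. Finally,
$$\mathbb P(v\in\mathbf V)\le\Delta+\beta\le\frac{\kappa^2r+r^2}K+\frac1{40r^2}\le\frac1{20r^2}.$$

### G. Proof of Lemma 7

The attainable vectors $(\mathbb P(T\in\mathbf\Pi))_T$ form a compact convex set. By the separating hyperplane theorem, it suffices to find, for each real function $f$ on $r$-sets, a choice of $\mathbf\Pi$ with
$$\mathbb E\sum_{T\in\mathbf\Pi}f(T)\ \ge\ \sum_Ty(T)f(T).\tag{21}$$
By (19), adding a function of the form $T\mapsto\sum_{v\in T}c_v$ to $f$ changes both sides equally. Subtracting the orthogonal projection of $f$ onto these functions, we may assume that
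$$\sum_{T\ni v}f(T)=0\quad\text{for every }v.\tag{22}$$
In particular, $f$ has mean zero.

A *configuration* is a tuple $(u,v,I,J)$, where $u\ne v$ and $I,J$ are disjoint $M$-sets avoiding $u$ and $v$. Its *swap gain* is
$$F=f(I+v)+f(J+u)-f(I+u)-f(J+v).$$
Let $\sigma$ be the average of $|F|$ over all configurations. We bound $f$ in terms of $\sigma$, and then show that swaps recover whatever a uniform partition loses.

*Step 1: bounding $f$.* Fix $u\ne v$, and let $\varphi(I)=f(I+u)-f(I+v)$ on the $M$-sets avoiding both. Subtracting (22) for $v$ from (22) for $u$ shows that $\varphi$ has mean zero.

Take two independent uniform such sets $\mathbf I,\mathbf I'$, and a third set $\mathbf J$ uniform among those disjoint from both. This is possible because $K\ge3M+2$. Then
$$\mathbb E|\varphi(\mathbf I)|\le\mathbb E|\varphi(\mathbf I)-\varphi(\mathbf I')|\le2\,\mathbb E|\varphi(\mathbf I)-\varphi(\mathbf J)|.$$
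By symmetry, $(\mathbf I,\mathbf J)$ is a uniform disjoint pair. Averaging over $u,v$ shows that $|f(T)-f(T')|$ has average at most $2\sigma$ over *adjacent* pairs, meaning those with $|T\cap T'|=M$.

Now join two independent uniform $r$-sets by a uniform shortest path of adjacent sets. The path has at most $r$ steps. Given its length, each step is a uniform adjacent pair, by symmetry. Since $f$ has mean zero, the average of $|f|$ is at most $2r\sigma$. Equivalently,
$$\sum_T|f(T)|\le2\sigma Kb.\tag{23}$$

*Step 2: the uniform partition.* Given $\mathbf V$, let $\mathbf\Pi_0$ be a uniform partition of $[K]\setminus\mathbf V$ into $r$-sets. Then
$$y_0(T):=\mathbb P(T\in\mathbf\Pi_0)=\mathbb E\bigg[\mathbb 1\{T\cap\mathbf V=\emptyset\}\Big/\binom{K-|\mathbf V|-1}M\bigg].$$
By (18) and a union bound, $b\,y_0(T)\ge1-1/(20r)$. For an upper bound, $K\ge rM$ implies $M|\mathbf V|/(K-M)\le1/(40r)$, so
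$$b\Big/\binom{K-|\mathbf V|-1}M\le\Big(1-\frac{|\mathbf V|}{K-M}\Big)^{-M}\le\Big(1-\frac1{40r}\Big)^{-1}\le1+\frac1{20r}.$$
Together with (13), these bounds give $|y-y_0|\le1/(10rb)$. By (23),
$$\sum_T\big(y(T)-y_0(T)\big)f(T)\le\frac{\sigma K}{5r}.\tag{24}$$

*Step 3: swaps.* Pair the parts of $\mathbf\Pi_0$ at random, leaving one out if necessary. There are at least $(K-|\mathbf V|-r)/(2r)\ge0.49K/r$ pairs. In each pair, pick a uniform element of each part, and swap the two elements if the swap gain is positive. Let $\mathbf\Pi$ be the resulting partition.

Given $\mathbf V$, each pair yields a uniform configuration avoiding $\mathbf V$. Exchanging $u$ and $v$ negates $F$. So the expected gain of a pair is half the average of $|F|$ over these configurations.

That average is at least the average of $|F|\cdot\mathbb 1\{\text{the configuration avoids }\mathbf V\}$ over all configurations. By (18), a fixed configuration avoids $\mathbf V$ with probability at least $1-2r/(20r^2)\ge0.95$. The total expected gain is therefore at least
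$$\frac{0.49K}r\cdot\frac{0.95\,\sigma}2\ \ge\ \frac{\sigma K}{5r}.$$
This covers the loss in (24) and proves (21).

### H. Proof of Lemma 8

Edmonds' theorem [14] characterizes the edge probabilities of random matchings. They are exactly the nonnegative edge weights for which every weighted degree is at most 1 and every odd vertex set $U$ spans weight at most $(|U|-1)/2$.

Write $g_s=g(\{s\})$ and $\Sigma=\sum_sg_s$, so that $\mu_w(\{s\})=g_s/(\Sigma-g_w)$. We have $g_1\ge\dots\ge g_K>1$, and $g_2\le2$ because $p_2\le1/2$. For $w<s$, define
$$x_{ws}=x_{sw}=\frac{g_s}{\Sigma-g_w}.$$
Since $(g_w-g_s)(\Sigma-g_w-g_s)\ge0$, this is the smaller of $\mu_w(\{s\})$ and $\mu_s(\{w\})$. So $x$ has degrees at most 1. By (2), its total weight is $|x|=K-\Phi$.

Let $U=\{u_1<\dots<u_k\}$ with $k\le K-2$. For $i<k$, let $\bar g\le2$ be the mean of $g_{u_{i+1}},\dots,g_{u_k}$. At least two indices lie outside $U$, so
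$$\Sigma-g_{u_i}\ge(k-1)\bar g+2\ge k\bar g.$$
Hence $\sum_{j>i}x_{u_iu_j}\le(k-i)/k$, and $U$ spans weight at most $(k-1)/2$. For any $0\le y\le x$, it therefore remains to check only the odd sets of size $K$ or $K-1$.

*Odd $K$.* Scale $x$ down, if necessary, to total weight $\min\{|x|,(K-1)/2\}=K-D$. The constraint for $U=[K]$ then holds.

*Even $K$.* The remaining constraints are
$$|y|-\deg_y(v)\le K/2-1\quad\text{for all }v.\tag{25}$$
We have $\deg_x(K)=\psi\le1$. Since $x_{vs}\ge x_{sK}$ for distinct $v,s<K$, every degree of $x$ is at least $\psi$.

Put $L=\min\{|x|,\ K/2-1+\psi\}=K-D$. Among all $0\le y\le x$ with degrees at least $\psi$ and $|y|\ge L$, choose one that minimizes $|y|$. If $|y|=L$, then (25) holds and we are done.

Suppose that $|y|>L$. Then $L=K/2-1+\psi$. Let $N$ be the number of vertices whose degree in $y$ exceeds $\psi$; vertex $K$ is not one of them. Summing degrees gives
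$$K-2+2\psi<2|y|\le K\psi+N(1-\psi).$$
This forces $\psi<1$ and $N=K-1$. The set $[K-1]$ spans weight $|y|-\psi>0$, so it contains an edge of positive weight. Both ends of that edge have degree above $\psi$, so its weight can be lowered slightly. This contradicts the choice of $y$. ∎
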